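# Fund separation theorem of the quenched portfolio optimization problem with risk functions of bounded curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-variance model with a risk-free asset, Tobin's separation theorem holds in the quenched disordered system: all investors share one risky fund. We determine what replaces this theorem when investors use convex risk functions whose second derivative lies between 1 and a constant $\Lambda>1$. The market has $N$ risky assets and $p$ periods, with $p/N\to\alpha>1$. Either the standardized returns are i.i.d. with a finite fourth moment, under mild conditions on the means and variances, or the returns are Gaussian with any nonsingular covariance across assets. Let $K$ be the least number of risky funds from which every such investor can come within a factor $1+\delta$ of their own minimal risk on the given returns. We prove that, for small fixed $\delta$ and with probability tending to one as $N\to\infty$, $\log K$ is of exact order $\delta^{-1/3}$. We also determine the dependence on $\alpha$. The proof represents the optimal portfolios by branching processes.

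## 1. Introduction

Portfolio optimization began with the work of Markowitz [1], and Tobin's separation theorem [2] is one of its central results. The theorem states that every mean-variance investor needs only the risk-free asset and one common risky fund. Classical theory treats the expected risk, which in the language of spin glasses is an annealed problem. The statistical mechanics of investment treats the quenched problem, in which risk is minimized for a given random table of returns whose numbers of assets and periods are comparable.

The scope of exact separation is well understood in the classical theory. Cass and Stiglitz characterized the preferences for which it holds in all markets [3]. Ross characterized the return distributions for which it holds for all risk-averse investors, and these include the Gaussian distributions [4]. Schachermayer et al. treated semimartingale markets [5], and Dokuchaev obtained near-optimal strategies from a limited number of funds in diffusion markets [6]. Arvanitis et al. developed a test of spanning for all risk-averse investors and rejected two-fund separation on historical returns [7].

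For the quenched problem, Ciliberti et al. applied replica analysis to risk measures other than the variance [8,9]. Shinzato and Yasuda developed a belief propagation algorithm for such measures [10]. Shinzato found macroscopic relations for the mean-variance model which do not depend on the return distribution [11]. Suzuki and Shinzato added a risk-free asset, derived its optimal investment ratio and Tobin's theorem in the quenched system, and proposed extending the theory to other risk models [12].

These studies do not say how many funds a typical quenched market requires when investors measure risk in different ways. The annealed Gaussian theory suggests that one fund is enough. On the other hand, the dependence of each optimum on the sample suggests that the number might grow with $N$. We show that neither is correct. Consider the markets specified in Sect. 2, risk functions with $1\le\ell''\le\Lambda$, and a small relative tolerance $\delta$. For fixed $\alpha>1$ and $\Lambda>1$, the required number of funds as $N\to\infty$ is

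$$\exp\big(\Theta(\delta^{-1/3})\big).$$

This holds however close $\Lambda$ is to 1, and it holds for Gaussian returns, where the annealed answer is exactly one.

Several of our tools are known. The order parameter equations and the iteration used to prove them come from robust regression [13,14]. For Gaussian designs, Koriyama et al. derived a fixed point equation for the overlap of estimators with different losses [15]. Independence of the return distribution rests on a theorem of Wang et al. [16]. Tree expansions of iterative algorithms appear in Refs. [17,18]. The link between Hermite coefficients and branching processes is due to Liang and Tran-Bach [19], following Daniely et al. [20]. Our contribution is to treat the whole infinite-dimensional family of optimal portfolios at once and to prove upper and lower bounds, with matching exponents, on the dimension needed to approximate it.

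Section 2 defines the model and states the main theorem. Section 3 converts excess risk into Euclidean distance. Section 4 represents the optimal portfolios by branching processes, and Sect. 5 counts the funds. Section 6 discusses consequences and smoother risk functions, and Sect. 7 concludes. The appendix proves the limit theorem of Sect. 4.

## 2. Convex risk model

We consider $N$ risky assets and one risk-free asset over $p$ periods, with short selling allowed. The risk-free return rate is $R_0$. Risky asset $i$ has mean return rate $r_i$, and its deviation from the mean in period $\mu$ is $x_{i\mu}$. We assume one of the following.

**(A)** $x_{i\mu}=\sqrt{v_i}\,\xi_{i\mu}$, where the $\xi_{i\mu}$ are i.i.d. from a fixed law with mean 0, variance 1 and finite fourth moment. The pairs $(r_i,v_i)$ are deterministic and lie in a fixed compact subset of $\mathbf R\times(0,\infty)$. Their empirical distribution converges. Writing $\langle\cdot\rangle$ for the limiting average, we require $\langle v^{-1}(r-R_0)^2\rangle>0$.

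**(B)** The vectors $(x_{1\mu},\dots,x_{N\mu})$ are i.i.d. centered Gaussian with any positive definite covariance matrix $\Sigma$, and $r_i\ne R_0$ for some $i$.

As in Ref. [12], a portfolio $w\in\mathbf R^N$ with risk-free ratio $\rho$ and target return $R$ satisfies

$$\sum_i w_i=N(1-\rho),\qquad \sum_i r_iw_i=N(R-\rho R_0).$$

The investor is free to choose $\rho$, so the feasible set is

$$\mathcal W_R=\Big\{w:\ \sum_i(r_i-R_0)w_i=N(R-R_0)\Big\}.$$

Let $\mathcal L_\Lambda$ be the set of functions $\ell:\mathbf R\to\mathbf R$ with Lipschitz derivative such that $\ell(0)=\ell'(0)=0$ and $1\le\ell''\le\Lambda$ almost everywhere. The investment risk of an investor with risk function $\ell$ is

$$\mathcal H_\ell(w|X)=\sum_{\mu=1}^p\ell\Big(\frac1{\sqrt N}\sum_{i=1}^Nw_ix_{i\mu}\Big).\tag{1}$$

The case $\Lambda=1$ is the mean-variance model. For $\Lambda>1$ an investor may, for example, weight downside deviations more heavily than upside deviations.

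A collection of risky funds spans a subspace $F\subset\mathbf R^N$. We define its opportunity loss, and the number of funds needed at tolerance $\delta$, by

$$\kappa(F)=\sup_{\ell\in\mathcal L_\Lambda,\ R\ne R_0}\frac{\min_{w\in F\cap\mathcal W_R}\mathcal H_\ell(w|X)}{\min_{w\in\mathcal W_R}\mathcal H_\ell(w|X)},\qquad K_N(\delta)=\min\{\dim F:\kappa(F)\le1+\delta\}.\tag{2}$$

A minimum over the empty set is $+\infty$. The funds may be chosen with full knowledge of the returns $X$. Tobin's theorem in Ref. [12] says that $K_N(0)=1$ when $\Lambda=1$.

Throughout, "with high probability" (w.h.p.) means with probability tending to 1 as $N\to\infty$ and $p/N\to\alpha$, with all other parameters fixed.

**Theorem 1.** *Assume (A) or (B), and fix $\Lambda>1$ and $\alpha_0>1$. There are constants $c,C>0$, depending only on $\Lambda$ and $\alpha_0$, such that for every $\alpha\ge\alpha_0$ and $\delta>0$ the following hold w.h.p.*

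*(i) If $\alpha\delta\ge C$, then $K_N(\delta)=1$.*

*(ii) If $\alpha\delta\le1$, then*

$$c\max\Big\{(\alpha\delta)^{-1/2},\ e^{c(\alpha^2\delta)^{-1/3}}\Big\}\le K_N(\delta)\le C(\alpha\delta)^{-4}\,e^{C(\alpha^2\delta)^{-1/3}}.\tag{3}$$

Thus, when $\alpha\delta$ is small,

$$\log K_N(\delta)\asymp\log\frac1{\alpha\delta}+(\alpha^2\delta)^{-1/3}.$$

Unless stated otherwise, constants below depend only on $\Lambda$ and $\alpha_0$.

## 3. Lagrange condition and excess risk

We first remove the means and variances. Under (A), set

$$S_N^2=\frac1N\sum_i\frac{(r_i-R_0)^2}{v_i},\quad \tau=\frac{R-R_0}{S_N},\quad m_i=\frac{r_i-R_0}{S_N\sqrt{Nv_i}},\quad u_i=\frac{\sqrt{v_i}\,w_i}{\tau\sqrt N}.$$

Then $|m|=1$, and the constraint becomes $m\cdot u=1$. Let $\Xi$ be the $p\times N$ matrix of the $\xi_{i\mu}$. Under (B), we use $\Sigma^{1/2}$ in place of $\mathrm{diag}(\sqrt{v_i})$ and then rotate coordinates so that $m=(1,\dots,1)/\sqrt N$. The matrix $\Xi$ then has i.i.d. standard Gaussian entries.

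The map $\ell\mapsto\tau^{-2}\ell(\tau\,\cdot)$ is a bijection of $\mathcal L_\Lambda$, and the map $w\mapsto u$ depends on $R$ only through a scalar. Hence, in Eq. (2), it suffices to consider the standardized problems

$$u_\ell=\arg\min_{m\cdot u=1}H_\ell(u),\qquad H_\ell(u)=\frac1p\sum_\mu\ell\big((\Xi u)_\mu\big),\qquad \ell\in\mathcal L_\Lambda.\tag{4}$$

With $P=I-mm^{\rm T}$, the Lagrange condition is $P\nabla H_\ell(u_\ell)=0$.

The Bai–Yin theorem [21] states that, for i.i.d. entries with mean 0, variance 1 and finite fourth moment, the extreme singular values of $\Xi/\sqrt p$ converge to $1\pm\alpha^{-1/2}$. We may therefore work on the event that all singular values lie in $[\sigma,2]$, where $\sigma=(1-\alpha_0^{-1/2})/2$.

On this event $H_\ell$ is $\sigma^2$-strongly convex and its gradient is $4\Lambda$-Lipschitz. Every feasible $u$ therefore satisfies

$$|u-u_\ell|\le\sigma^{-2}|P\nabla H_\ell(u)|\tag{5}$$

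and

$$\tfrac12\sigma^2|u-u_\ell|^2\le H_\ell(u)-H_\ell(u_\ell)\le2\Lambda|u-u_\ell|^2.$$

Moreover, $\frac12\sigma^2\le\frac12\sigma^2|u_\ell|^2\le H_\ell(u_\ell)\le H_\ell(m)\le2\Lambda$. With $B=4\Lambda/\sigma^2$, we obtain

$$|u_\ell|^2\le B,\qquad B^{-1}|u-u_\ell|^2\le\frac{H_\ell(u)}{H_\ell(u_\ell)}-1\le B|u-u_\ell|^2.\tag{6}$$

Counting funds thus amounts to approximating all the vectors $u_\ell$ by one subspace.

## 4. Branching process and overlap of optimal portfolios

### 4.1 Order parameters

Let $G$ be a standard Gaussian variable. We write $L^2(G)$ for the space of functions with norm $\|f\|=(Ef(G)^2)^{1/2}$.

For $\ell\in\mathcal L_\Lambda$ and $\beta>0$, define $\Psi$ by

$$\Psi\big(y+\beta\ell'(y)\big)=\beta\ell'(y).\tag{7}$$

Then $\Psi(0)=0$ and $\beta/(1+\beta)\le\Psi'\le\beta\Lambda/(1+\beta\Lambda)$. The order parameters $(\beta,q)$ are required to satisfy

$$\alpha E\Psi'(\sqrt q\,G)=1,\qquad q=1+\alpha E\Psi(\sqrt q\,G)^2.\tag{8}$$

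We check that a solution exists. The quantity $E\Psi'(\sqrt qG)=E[G\Psi(\sqrt qG)]/\sqrt q$ is continuous in $(\beta,q)$ and increases strictly from 0 to 1 with $\beta$. The first equation therefore defines a continuous function $\beta(q)$. It also forces $\beta\le1/(\alpha-1)$, so that

$$0\le\Psi'\le\theta:=\frac{\Lambda}{\alpha-1+\Lambda}<1.$$

Since $\Psi(z)^2\le\theta z\Psi(z)$, we have $\alpha E\Psi(\sqrt qG)^2\le\theta q$. The intermediate value theorem now gives a solution, and every solution satisfies

$$1\le q\le\frac1{1-\theta}=1+\frac\Lambda{\alpha-1}.\tag{9}$$

Given a solution, define the *effective function* $f$ and its coefficients by

$$f(x)=\sqrt{\alpha/q}\ \Psi(\sqrt q\,x),\qquad a_\star=q^{-1/2},\qquad a_j=E[f(G)h_j(G)]\quad(j\ge0),$$

where the $h_j$ are the orthonormal Hermite polynomials. Equation (8) and the bound $\Psi'^2\le\theta\Psi'$ give

$$f(0)=0,\quad |f'|\le\frac\Lambda{\sqrt\alpha},\quad a_\star^2+\sum_ja_j^2=1,\quad \sum_jja_j^2=Ef'(G)^2\le\theta.\tag{10}$$

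We regard $a=(a_\star,a_0,a_1,\dots)$ as a unit vector in $\mathbf R\oplus L^2(G)$.

### 4.2 Tree representation

Consider finite rooted ordered trees whose vertices have labels in $\{\star,0,1,2,\dots\}$. A vertex labeled $j$ has $j$ children, and a vertex labeled $\star$ has none. Let $\mathbb H$ be the Hilbert space of square-summable functions on these trees, and put

$$A_\ell(T)=\prod_{v\in T}a_{\mathrm{label}(v)}.$$

By Eq. (10), $A_\ell(T)^2$ is the law of a Galton–Watson tree whose mean offspring number is at most $\theta<1$. This tree is almost surely finite, and its mean size is at most $1/(1-\theta)$. Therefore

$$\sum_TA_\ell(T)^2=1,\qquad \sum_T(|T|-1)A_\ell(T)^2\le\frac\Lambda{\alpha-1}.\tag{11}$$

We mark the quantities of a second risk function $\tilde\ell$ by tildes, and let $Q_{\ell\tilde\ell}=\sum_TA_\ell(T)A_{\tilde\ell}(T)$. Splitting a tree at its root shows that $Q_{\ell\tilde\ell}$ solves

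$$Q=\Gamma(Q):=a_\star\tilde a_\star+\sum_{j\ge0}a_j\tilde a_jQ^j.\tag{12}$$

By Mehler's formula, the last sum equals $Ef(U)\tilde f(\tilde U)$, where $U,\tilde U$ are standard Gaussians with correlation $Q$. By the Cauchy–Schwarz inequality and Eq. (10), $\Gamma$ maps $[-1,1]$ into itself and $|\Gamma'|\le\theta$. Its fixed point is therefore unique. The same equation governs the optimal portfolios.

**Theorem 2.** *Assume (A) or (B), and let $\alpha>1$. For $\ell,\tilde\ell\in\mathcal L_\Lambda$ and any solutions of Eq. (8), the following limits hold in probability.*

*(a) $u_\ell\cdot u_{\tilde\ell}\to\sqrt{q\tilde q}\ Q_{\ell\tilde\ell}$.*

*(b) The empirical law of the entries of $\Xi u_\ell$ converges, in the quadratic Wasserstein distance $W_2$, to the law of $\sqrt qG-\Psi(\sqrt qG)$.*

*(c) Under (A), $m'\cdot(u_\ell-m)\to0$, where $m_i'=1/\sqrt{Nv_i}$.*

The proof is in the appendix.

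If $Q_{\ell\tilde\ell}=1$, then $a\cdot\tilde a=\Gamma(1)=1$. Hence $a=\tilde a$, so $q=\tilde q$ and $\Psi=\tilde\Psi$, and Eq. (7) gives

$$Q_{\ell\tilde\ell}=1\ \Longrightarrow\ \beta\ell'=\tilde\beta\tilde\ell'.\tag{13}$$

In particular, applying (a) to two solutions for the same $\ell$ shows that the solution of Eq. (8) is unique.

### 4.3 From trees to funds

Theorem 2 concerns finitely many investors. The next lemma lets us treat all of them simultaneously.

**Lemma 1.** *For each $\zeta>0$ there is a finite set $\mathcal N\subset\mathcal L_\Lambda$, independent of $N$, such that w.h.p. every $u_\ell$ is within distance $\zeta$ of some $u_{\tilde\ell}$ with $\tilde\ell\in\mathcal N$.*

*Proof.* Given $L$, the Arzelà–Ascoli theorem provides a finite $\mathcal N$ such that each $\ell$ has some $\tilde\ell\in\mathcal N$ with $|\ell'-\tilde\ell'|\le1/L$ on $[-L,L]$. Then, for all $y$,

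$$|\ell'(y)-\tilde\ell'(y)|\le e_L(y):=1/L+\Lambda(|y|-L)_+.$$

Equation (5) and the Lagrange condition for $\tilde\ell$ give

$$|u_\ell-u_{\tilde\ell}|^2\le\frac4{\sigma^4p}\sum_\mu e_L\big((\Xi u_{\tilde\ell})_\mu\big)^2.$$

The right side depends only on $\tilde\ell$. By Theorem 2(b), Eq. (9) and $|z-\Psi(z)|\le|z|$, its limit is at most $4\sigma^{-4}Ee_L(G/\sqrt{1-\theta})^2$. This is less than $\zeta^2$ for large $L$. ∎

**Lemma 2.** *Let $\epsilon>0$.*

*(a) If a $k$-dimensional subspace of $\mathbb H$ is within squared distance $\epsilon$ of every $A_\ell$, then $K_N(4B^2\epsilon)\le k+1$ w.h.p.*

*(b) If $M$ risk functions have overlap matrix $(Q_{\ell\tilde\ell})\succeq\epsilon I$, then $K_N(\delta)>M/2$ w.h.p. for every $\delta<\epsilon/(4B)$.*

*Proof.* (a) For a finite family of vectors, the best uniform error of approximation by a subspace of dimension at most $k$ is a continuous function of the Gram matrix. Indeed, the subspace may be taken inside the span of the family, and the family is isometric to the columns of the square root of its Gram matrix.

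Apply this to the set $\mathcal N$ of Lemma 1 with $\zeta=\frac12\sqrt{B\epsilon}$. Theorem 2(a) and Eq. (6) give $q\le B$. They also show that w.h.p. some $F\subset\mathbf R^N$ of dimension at most $k$ is within $2\sqrt{B\epsilon}$ of every $u_\ell$.

Now add $m$ to $F$. For $u\in F$, the vector $u+(1-m\cdot u)m$ is the projection of $u$ onto the feasible hyperplane, so it is no farther from $u_\ell$ than $u$ is. Equation (6) gives the claim.

(b) Since $q\ge1$, the Gram matrix of the $M$ portfolios is w.h.p. at least $\frac12\epsilon I$. For any subspace $F$, the sum of their squared distances to $F$ is at least the sum of the $M-\dim F$ smallest eigenvalues of this matrix. If $\dim F\le M/2$, some portfolio is therefore at squared distance at least $\epsilon/4$ from $F$. Equation (6) gives $\kappa(F)\ge1+\epsilon/(4B)$. ∎

## 5. Number of funds

### 5.1 One fund

We have $|u_\ell-m|^2=|u_\ell|^2-1\to q-1$. By Eq. (9) and Lemma 1, w.h.p.

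$$\sup_\ell|u_\ell-m|^2\le\frac{2\Lambda}{\alpha-1}.$$

By Eq. (6), the single fund $m$ suffices when $\delta\ge2B\Lambda/(\alpha-1)$. This proves Theorem 1(i).

### 5.2 Upper bound

The restriction of $A_\ell$ to trees of size $n$ is a linear image of the tensor power $a^{\otimes n}$. We approximate these powers in a basis whose $k$th element carries weight $k^2$. The resulting count is analogous to that of partitions into squares, whose logarithm grows as a cube root [22].

**Lemma 3.** *There are an orthonormal basis $(\phi_k)_{k\ge1}$ of $L^2(G)$ and an absolute constant $C_0$ such that every Lipschitz $f$ with $f(0)=0$ satisfies*

$$\sum_{k\ge1}k^2\big(Ef(G)\phi_k(G)\big)^2\le C_0\|f'\|_\infty^2.$$

*Proof.* Let $\Phi$ be the standard Gaussian distribution function. Put $y=\Phi(x/2)$ and $\hat f(y)=\sqrt2f(x)e^{-3x^2/16}$. The map $f\mapsto\hat f$ is unitary from $L^2(G)$ onto $L^2(0,1)$. For $f$ as in the statement, $\hat f$ vanishes at both endpoints, and

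$$\int_0^1\hat f'(y)^2dy=4\sqrt{2\pi}\int_{\mathbf R}\Big(f'(x)-\tfrac38xf(x)\Big)^2e^{-x^2/4}dx\le C_0\|f'\|_\infty^2.$$

Take $\hat\phi_k(y)=\sqrt2\sin\pi ky$ and apply Parseval's identity. ∎

Adjoin the unit vector $\phi_0$ in the direction $\star$, and let $b_k$ be the coordinates of $a$ in the basis $(\phi_k)_{k\ge0}$. With $D=C_0\Lambda^2$, Eq. (10) gives

$$\sum_{k\ge0}b_k^2=1,\qquad\sum_{k\ge0}k^2b_k^2\le D/\alpha.\tag{14}$$

**Lemma 4.** *Let $n\ge1$, $\epsilon>0$ and $\nu=\max\{1,(n/\alpha)^{1/3}\}$. There is a subspace $V_n$ which is within squared distance $\epsilon$ of $a^{\otimes n}$ for every $a$ satisfying Eq. (14), and*

$$\dim V_n\le\Big(1+\frac{Dn}{\alpha\epsilon}\Big)e^{(D+\pi)\nu}.$$

*Proof.* For a multiset $\mathbf k=\{k_1,\dots,k_n\}$ of nonnegative integers, let $e_{\mathbf k}$ be the normalized symmetrization of $\phi_{k_1}\otimes\dots\otimes\phi_{k_n}$. These vectors form an orthonormal basis of the symmetric tensors. The squared coefficient of $a^{\otimes n}$ on $e_{\mathbf k}$ is the probability that $n$ independent draws from the law $(b_k^2)$ form the multiset $\mathbf k$.

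Put $\omega(\mathbf k)=\prod_i(1+k_i^2/\nu^2)\ge1$ and $x=Dn/(\alpha\nu^2)$. By Eq. (14), $E\omega\le e^x$ for these random draws. Since $x\le Dn/\alpha$ and $x\le D\nu$,

$$E(\omega-1)\le xe^x\le\frac{Dn}\alpha e^{D\nu}.$$

Let $V_n$ be the span of those $e_{\mathbf k}$ for which

$$\omega(\mathbf k)\le\Omega:=1+\frac{Dn}{\alpha\epsilon}e^{D\nu}.$$

By Markov's inequality, the omitted squared norm is at most $\epsilon$.

A multiset of size $n$ is determined by the multiplicities of its positive elements. Hence

$$\dim V_n\le\Omega\sum_{\mathbf k}\frac1{\omega(\mathbf k)}\le\Omega\prod_{k\ge1}\sum_{i\ge0}\Big(1+\frac{k^2}{\nu^2}\Big)^{-i}=\Omega\prod_{k\ge1}\Big(1+\frac{\nu^2}{k^2}\Big)=\Omega\,\frac{\sinh\pi\nu}{\pi\nu}.$$

The last expression is at most $\Omega e^{\pi\nu}$. ∎

Now let $\alpha\epsilon\le1$, and put

$$n_0=\Big\lceil\frac{2\Lambda}{(\alpha-1)\epsilon}\Big\rceil\le\frac C{\alpha\epsilon}.$$

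By Eq. (11), the trees with more than $n_0$ vertices carry squared norm at most $\epsilon/2$ of each $A_\ell$.

A tree is determined by the list of its labels in depth-first order. The restriction of $A_\ell$ to trees of size $n$ is therefore $\Pi_na^{\otimes n}$, where $\Pi_n$ is the coordinate projection onto the lists which encode trees. This projection does not depend on $\ell$.

For each $n\le n_0$, apply Lemma 4 with error $\epsilon/(2n_0)$. The space $V=\bigoplus_{n\le n_0}\Pi_nV_n$ is then within squared distance $\epsilon$ of every $A_\ell$, and

$$\dim V\le n_0\Big(1+\frac{2Dn_0^2}{\alpha\epsilon}\Big)e^{(D+\pi)(1+(n_0/\alpha)^{1/3})}\le C(\alpha\epsilon)^{-4}e^{C(\alpha^2\epsilon)^{-1/3}}.$$

Lemma 2(a) with $\epsilon=\delta/(4B^2)$ proves the upper bound in Eq. (3).

### 5.3 Lower bound

We construct investors by prescribing their effective functions. Fix $0<\eta<\min\{1,\alpha_0-1\}$ so small that

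$$2\eta^2\le\alpha_0-1,\qquad\frac{1+\eta}{1-\eta}\cdot\frac{\alpha_0-1+\eta}{\alpha_0-1-\eta}\le\Lambda.$$

**Lemma 5.** *If $g$ is even and 1-Lipschitz with $g(0)=0$, then $f(x)=(x+\eta g(x))/\sqrt\alpha$ is the effective function of some $\ell\in\mathcal L_\Lambda$. Any two risk functions obtained in this way have $Q_{\ell\tilde\ell}\ge0$.*

*Proof.* Since $g$ is even, $\|f\|^2\le(1+\eta^2)/\alpha<1$. Put

$$q=\frac1{1-\|f\|^2},\qquad \Psi(z)=\sqrt{q/\alpha}\,f(z/\sqrt q).$$

Both equations in (8) hold, the first because $Eg'(G)=0$. Also $(1-\eta)/\alpha\le\Psi'\le(1+\eta)/\alpha<1$.

Let $\beta=(1-\eta)/(\alpha-1+\eta)$, and define $\ell$ by $\ell(0)=0$ and $\beta\ell'(z-\Psi(z))=\Psi(z)$. Then Eq. (7) holds. Moreover,

$$\beta\ell''=\frac{\Psi'}{1-\Psi'}\in\Big[\frac{1-\eta}{\alpha-1+\eta},\ \frac{1+\eta}{\alpha-1-\eta}\Big],$$

so $\ell\in\mathcal L_\Lambda$.

For two such functions, $a_1=\tilde a_1=\alpha^{-1/2}$. The other Hermite coefficients of each have total square at most $\eta^2/\alpha$. Equation (12) therefore gives

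$$(1-1/\alpha)Q\ge a_\star\tilde a_\star-\eta^2/\alpha\ge(\alpha-1-2\eta^2)/\alpha\ge0.\qquad∎$$

For a finite family indexed by $s$, the matrix $(Q_{ss'})$ is a Gram matrix. By the Schur product theorem, every term on the right of Eq. (12) defines a positive semidefinite matrix. Hence, for every $j_0$,

$$(Q_{ss'})\succeq\Big(\sum_{j\ge j_0}a_j^sa_j^{s'}Q_{ss'}^{\,j}\Big).\tag{15}$$

**The exponential bound.** We first separate many investors slightly from one another. A common rapid oscillation in their risk functions then turns this separation into nearly orthogonal components of high Hermite degree.

Let $d\ge3$ be an integer. A Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{0,1\}^d$. Greedy selection thus gives a set $\mathcal C\subset\{0,1\}^d$ of size at least $e^{d/8}$ with pairwise Hamming distances at least $d/4$.

For $s\in\mathcal C$, define an even function $\chi_s$, vanishing outside $[-1,1]$, as follows. On $[(i-1)/d,i/d]$ it equals $s_i$ times the distance to the nearer endpoint. This function is 1-Lipschitz. Each tent has squared integral $1/(12d^3)$, and the Gaussian density exceeds $0.24$ on $[-1,1]$. Hence

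$$\|\chi_s-\chi_{s'}\|\ge\frac1{10d}\qquad(s\ne s').$$

Apply Lemma 5 to

$$g_s(x)=\frac{1-\cos\lambda x}{2\lambda}+\frac{\chi_s(x)}{16},$$

where $\lambda$ will be chosen below. Let $U,U'$ be standard Gaussians with correlation $Q_{ss'}$. Equations (10) and (12) give

$$E(U-U')^2=(a_\star^s-a_\star^{s'})^2+E\big(f_s(U)-f_{s'}(U')\big)^2.$$

Since $f_{s'}$ is 2-Lipschitz, the triangle inequality yields $\|f_s-f_{s'}\|\le3\sqrt{2-2Q_{ss'}}$. For $s\ne s'$, the left side is at least $\eta/(160d\sqrt\alpha)$. Thus, whatever $\lambda$ is,

$$0\le Q_{ss'}\le1-\frac{c_1}{\alpha d^2}\quad(s\ne s'),\qquad c_1=\frac{\eta^2}{18\cdot160^2}.\tag{16}$$

Choose $j_0=\lceil\alpha d^3/c_1\rceil$ and $\lambda=\sqrt{2j_0}$. Then $Q_{ss'}^{\,j}\le e^{-d}$ whenever $j\ge j_0$ and $s\ne s'$.

We next bound $t_s^2:=\sum_{j\ge j_0}(a_j^s)^2$ from below. The identity

$$E\,e^{i\lambda G}h_j(G)=e^{-\lambda^2/2}\frac{(i\lambda)^j}{\sqrt{j!}}\tag{17}$$

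shows that the squared Hermite coefficients of $\cos\lambda x$ are the Poisson$(2j_0)$ probabilities at even $j$, and vanish at odd $j$. A Poisson variable is even with probability at least $1/2$. By Chebyshev's inequality, the squared coefficients with $j\ge j_0$ sum to at least $\frac12-2/j_0\ge\frac14$.

For $\chi_s$, the corresponding sum is at most $\|\chi_s'\|^2/j_0\le2/\lambda^2$. It follows that

$$t_s\ge\frac\eta{\sqrt\alpha}\Big(\frac1{4\lambda}-\frac{\sqrt2}{16\lambda}\Big)\ge\frac\eta{8\lambda\sqrt\alpha}.$$

The right side of Eq. (15) has diagonal entries $t_s^2$, and its off-diagonal entries have modulus at most $e^{-d}t_st_{s'}$. Since $|\mathcal C|e^{-d}\le(2/e)^d\le\frac12$, diagonal dominance after division by $t_st_{s'}$ gives

$$(Q_{ss'})\succeq\tfrac12\,\mathrm{diag}(t_s^2)\succeq\frac{\eta^2}{256\,\alpha j_0}I\succeq\frac{c_2}{\alpha^2d^3}I$$

for a constant $c_2>0$.

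By Lemma 2(b), $K_N(\delta)>\frac12e^{d/8}$ w.h.p. whenever $d\ge3$ and $d^3<c_2/(4B\alpha^2\delta)$. Taking the largest such $d$ gives the exponential lower bound in Eq. (3). If there is no such $d$, the bound follows from $K_N\ge1$ after decreasing $c$.

**The polynomial bound.** For $s=1,\dots,d$, apply Lemma 5 to $g_s(x)=(1-\cos\lambda_sx)/\lambda_s$ with $\lambda_s=3s$. By Eq. (17), the right side of Eq. (15) with $j_0=2$ has entries $\eta^2M_{ss'}/(\alpha\lambda_s\lambda_{s'})$, where

$$M_{ss'}=e^{-(\lambda_s^2+\lambda_{s'}^2)/2}\big(\cosh(\lambda_s\lambda_{s'}Q_{ss'})-1\big).$$

Here $M_{ss}=\frac12(1-e^{-\lambda_s^2})^2>0.49$ and $0\le M_{ss'}\le\frac12e^{-9(s-s')^2/2}$. The off-diagonal row sums are below $0.02$, so $(M_{ss'})\succeq I/3$. Therefore

$$(Q_{ss'})\succeq\frac{\eta^2}{27\alpha d^2}I.$$

Lemma 2(b), again with the largest admissible $d$, gives $K_N(\delta)\ge c(\alpha\delta)^{-1/2}$ w.h.p. This completes the proof of Theorem 1. ∎

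## 6. Discussion

### 6.1 Investment ratio of the risk-free asset

Under (A), the budget constraint reads $\rho=1-\tau\,m'\cdot u$. Theorem 2(c) and Lemma 1 show that, for fixed $R$ and uniformly in $\ell\in\mathcal L_\Lambda$, the optimal ratio converges in probability to

$$\rho^*=1-(R-R_0)\frac{\langle v^{-1}(r-R_0)\rangle}{\langle v^{-1}(r-R_0)^2\rangle}.$$

This is the mean-variance value found in Ref. [12]. Investors with the same target therefore agree in the limit on how much to hold in the risk-free asset, although their risky portfolios differ.

### 6.2 Tobin's separation theorem

By Theorem 2(a), the cosine of the angle between $u_\ell$ and $u_{\tilde\ell}$ converges to $Q_{\ell\tilde\ell}$. By Eq. (13), this limit equals 1 only if the standardized risk functions are proportional. The converse is immediate. Thus two investors in $\mathcal L_\Lambda$ share a risky fund in the limit exactly when they solve the same standardized problem.

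In the mean-variance model, $f(x)=x/\sqrt\alpha$ and all the trees are paths. In that case $q=\alpha/(\alpha-1)$, which is the opportunity loss of Refs. [11,12].

### 6.3 Quenched and annealed systems

For Gaussian returns, $E_X[\mathcal H_\ell(w|X)]$ is an increasing function of the portfolio variance. One fund therefore solves the annealed problem exactly for every $\ell$.

Theorem 1 describes how this conclusion is recovered as the number of periods grows. Put $\alpha=\delta^{-z}$, and let $N\to\infty$ first and then $\delta\to0$.

| Investment period ratio | Number of funds |
|---|---|
| $z>1$ | $K=1$ |
| $1/2\le z<1$ | $\log K\asymp\log(1/\delta)$ |
| $0<z<1/2$ | $\log K\asymp\delta^{-(1-2z)/3}$ |

### 6.4 Mixing of funds

The upper bound depends on investors being able to combine funds. Suppose instead that each investor must choose a single risky fund from a menu.

By Eq. (16) and $q\ge1$, there are at least $e^{d/8}$ optimal portfolios whose pairwise squared distances w.h.p. exceed $c_1/(\alpha d^2)$. A single fund has at most one feasible multiple. By Eq. (6), it can serve at most one of these investors when $4B\delta\le c_1/(\alpha d^2)$.

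The menu must therefore contain at least $c\exp(c(\alpha\delta)^{-1/2})$ funds. In particular, the exponent $1/3$ cannot be reached by sorting investors into types and giving each type its own fund.

### 6.5 Smooth risk functions

The lower bound used risk functions with rapidly varying curvature. Bounding finitely many higher derivatives changes the exponent, but the growth remains faster than any polynomial.

For an integer $\gamma\ge2$, define $K_N^\gamma(\delta)$ as in Eq. (2), with two restrictions. The risk functions are those $\ell\in\mathcal L_\Lambda\cap C^{\gamma+1}$ with $|\ell^{(i)}|\le\Lambda$ for $3\le i\le\gamma+1$. The targets satisfy $0<|R-R_0|\le S_N$.

**Theorem 3.** *Assume (A) or (B), and fix $\alpha>1$, $\Lambda>1$ and an integer $\gamma\ge2$. There are $c,C>0$, depending on these three parameters, such that for each sufficiently small $\delta$, w.h.p.*

$$c\,\delta^{-1/(\gamma(2\gamma+1))}\le\log K_N^\gamma(\delta)\le C\,\delta^{-1/(\gamma(2\gamma+1))}.$$

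*Proof.* Rescaling with $0<|\tau|\le1$ preserves the smaller class, and $\tau=1$ is allowed. Section 3 therefore applies. Lemmas 1 and 2 also apply, with $\mathcal N$ chosen inside this class.

*Upper bound.* The function $z-\Psi(z)$ is the inverse of $y+\beta\ell'(y)$. Hence $f',\dots,f^{(\gamma)}$ are uniformly bounded. The $i$th factorial moment of the offspring law is $\|f^{(i)}\|^2$, so its first $\gamma$ moments are bounded.

Let $Y_h$ be the size of the tree cut at depth $h$. Expanding at the root gives $EY_{h+1}^i\le\theta EY_h^i+C$ for $i\le\gamma$, where $C$ involves only offspring moments and lower moments of $Y_h$. Induction on $i$ gives $E|T|^\gamma\le C$. We may therefore take $n_0=O(\epsilon^{-1/\gamma})$.

In Lemma 3, use $y=\Phi(x/L)$ and $\hat f(y)=\sqrt Lf(x)e^{-(1-L^{-2})x^2/4}$, where $L^2>2\gamma+1$. The derivatives of $\hat f$ of order at most $\gamma$ are bounded by a fixed polynomial in $|x|$ times $\exp(-\frac14(1-(2\gamma+1)/L^2)x^2)$. They are thus bounded and vanish at the endpoints, which gives $\sum_kk^{2\gamma}b_k^2\le C$.

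In Lemma 4, use $\omega(\mathbf k)=\prod_i(1+(k_i/\nu)^{2\gamma})$ with $\nu=n^{1/(2\gamma+1)}$. Then $E\omega\le e^{C\nu}$, and

$$\sum_{\mathbf k}\frac1{\omega(\mathbf k)}\le\prod_{k\ge1}\big(1+(\nu/k)^{2\gamma}\big)\le e^{\gamma\pi\nu}.$$

Consequently $\log\dim V\le Cn_0^{1/(2\gamma+1)}+C\log(1/\epsilon)$, and Lemma 2(a) gives the upper bound.

*Lower bound.* Fix a nonzero smooth function $\chi$ supported in $(0,1)$ whose first $\gamma$ derivatives are bounded by $2^{-\gamma}$. In Sect. 5.3, use

$$\chi_s(x)=d^{-\gamma}\sum_is_i\chi(d|x|-i+1),\qquad g_s(x)=\frac{1-\cos\lambda x}{2\lambda^\gamma}+\frac{\chi_s(x)}{16}.$$

The derivatives of $\Psi$ of orders $2,\dots,\gamma$ are $O(\eta)$. By differentiating the inverse of $z-\Psi(z)$, so are the derivatives of $\ell$ of orders $3,\dots,\gamma+1$. Hence $\ell$ lies in the smaller class when $\eta$ is small.

Equation (16) becomes $0\le Q_{ss'}\le1-cd^{-2\gamma}$. We take $j_0=\lceil Cd^{2\gamma+1}\rceil$ and $\lambda=\sqrt{2j_0}$. The part of $\chi_s$ of Hermite degree at least $j_0$ has norm at most $(j_0/2)^{-\gamma/2}\|\chi_s^{(\gamma)}\|\le\lambda^{-\gamma}$. Thus $t_s\ge c\lambda^{-\gamma}$.

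The same diagonal dominance gives $(Q_{ss'})\succeq cd^{-\gamma(2\gamma+1)}I$. Lemma 2(b) completes the proof. ∎

## 7. Conclusions

We have determined the number of funds which replaces Tobin's single fund in the quenched markets (A) and (B), for risk functions with $1\le\ell''\le\Lambda$ and $\Lambda>1$. For a fixed investment period ratio, this number stays bounded as $N\to\infty$, and its logarithm is of order $\delta^{-1/3}$ at small tolerance $\delta$. The bounds do not depend on the means, the variances or the return distribution, so they form a macroscopic relation in the sense of Refs. [11,12].

As in those works, risk is evaluated on the given returns, and the results are not statements about out-of-sample performance. The lower bound passes to every class of investors containing $\mathcal L_\Lambda$. The upper bound does not cover risk functions with kinks, such as those of the absolute deviation and expected shortfall models. The exponent for classes containing them remains to be found, as does the behavior when $\delta$ decreases with $N$.

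## Appendix: State evolution

We prove Theorem 2 from the following special case of Theorem 2.4 of Wang et al. [16].

**Cited theorem.** Let $W$ be a symmetric $n\times n$ matrix such that the entries of $\sqrt nW$ on and above the diagonal are i.i.d. and bounded, with mean 0 and variance 1. Let an initial vector $\mathbf x_1$ and finitely many side vectors $\mathbf s$ be independent of $W$. Suppose that their joint empirical law converges almost surely, with all moments, to the law of $(\mathsf X_1,\mathsf S)$. Suppose also that this law has a finite moment generating function near zero and that $E\mathsf X_1^2>0$. Iterate

$$\mathbf y_t=W\mathbf x_t-\sum_{s<t}b_{ts}\mathbf x_s,\qquad\mathbf x_{t+1}=\varphi_{t+1}(\mathbf y_1,\dots,\mathbf y_t,\mathbf s).$$

Here each $\varphi_{t+1}$ acts coordinatewise, is continuous with polynomial growth, and is Lipschitz in its first $t$ arguments. Define centered jointly Gaussian variables $\mathsf Y_t$, independent of $(\mathsf X_1,\mathsf S)$, and the coefficients $b_{ts}$ recursively by

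$$E\mathsf Y_s\mathsf Y_t=E\mathsf X_s\mathsf X_t,\qquad\mathsf X_{t+1}=\varphi_{t+1}(\mathsf Y_1,\dots,\mathsf Y_t,\mathsf S),\qquad b_{ts}=E\,\partial_s\varphi_t.$$

If the covariance matrices are nonsingular, then for each fixed $t$ the joint empirical law of $(\mathbf x_1,\mathbf s,\mathbf y_1,\dots,\mathbf y_t)$ converges almost surely in $W_2$ to the law of $(\mathsf X_1,\mathsf S,\mathsf Y_1,\dots,\mathsf Y_t)$.

**The iteration.** Suppose first that the entries of $\Xi$ are bounded. Let $\mathbf g$ be an independent standard Gaussian vector. Put $u^0=m+\sqrt{(q-1)/N}\,\mathbf g$ and $z^{-1}=0$. Following Ref. [14], iterate

$$z^t=\Xi u^t+\Psi(z^{t-1}),\qquad u^{t+1}=m+u^t-\frac1N\Xi^{\rm T}\Psi(z^t).\tag{A1}$$

We put this in the form of the cited theorem by the block construction of Ref. [23]. Take $n=N+p$, and let $\Xi$ and $\Xi^{\rm T}$ be the off-diagonal blocks of $\sqrt nW$. Fill the diagonal blocks symmetrically with independent entries of the same law. The side vectors are the block indicator, $\sqrt Nm$, $\mathbf g$ and, under (A), $\sqrt Nm'$, padded with zeros.

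Use alternately the inputs

$$\sqrt{1+\alpha}\,(\sqrt Nu^t,0)\qquad\text{and}\qquad\sqrt{1+\alpha}\,(0,\Psi(z^t)).$$

The period block of the first output is $z^t$, and the asset block of the second output is $\sqrt N(m-u^{t+1})$. By induction and Eq. (8), the limiting variance of $z^t$ is $q$. The only nonzero coefficients $b_{ts}$ are those of the preceding input. They equal $-(1+\alpha)^{-1/2}$ for the first kind of input, and $(1+\alpha)^{-1/2}$ for the second. This reproduces Eq. (A1), up to factors tending to 1. To treat $\tilde\ell$ on the same matrix, we append its iteration after finitely many steps of the iteration for $\ell$.

To ensure nonsingularity, we add $\zeta$ times a fresh Gaussian side vector to each input, as in Ref. [24]. The covariance matrices are then at least $\zeta^2I$. As $\zeta\to0$, the covariances and the coefficients converge to the unperturbed ones, because $E\Psi'(sG)=E[G\Psi(sG)]/s$ is continuous for $s>0$. Since $\|W\|$ is bounded and the maps are Lipschitz, the perturbation of any fixed iterate, divided by $\sqrt n$, tends to zero as $N\to\infty$ and then $\zeta\to0$. The factors tending to 1 are harmless for the same reason.

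We obtain the following conclusions for any two iterates, from the same run or from different runs.

- $m\cdot u^t\to1$ and $|u^t|^2\to q$. Under (A), also $m'\cdot(u^t-m)\to0$.
- The limit $Q_{s,t}=\lim u^s\cdot\tilde u^t/\sqrt{q\tilde q}$ exists. The joint empirical law of $(z^s,\tilde z^t)$ converges in $W_2$ to a centered Gaussian pair $(Z,\tilde Z)$ with variances $q,\tilde q$ and correlation $Q_{s,t}$.
- $u^{s+1}\cdot\tilde u^{t+1}\to1+\alpha E\Psi(Z)\tilde\Psi(\tilde Z)$. Equivalently, $Q_{s+1,t+1}=\Gamma(Q_{s,t})$.

**Convergence to the optimum.** Within one run, $\Gamma$ is a $\theta$-contraction with fixed point 1. Hence $1-Q_{t,t+1}\le2\theta^t$. The limits of $|u^{t+1}-u^t|$ and $|z^t-z^{t-1}|/\sqrt p$ are therefore $O(\theta^{t/2})$.

Put $y^t=z^t-\Psi(z^t)$, so that $\beta\ell'(y^t)=\Psi(z^t)$ by Eq. (7). Equation (A1) gives

$$\Xi u^t-y^t=\Psi(z^t)-\Psi(z^{t-1}),\qquad\frac\beta NP\,\Xi^{\rm T}\ell'(y^t)=P(u^t-u^{t+1}).$$

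Since $\ell'$ and $\Psi$ are Lipschitz, $\limsup_N|P\nabla H_\ell(u^t)|=O(\theta^{t/2})$. The feasible vector $u^t+(1-m\cdot u^t)m$ differs from $u^t$ by $o(1)$. Equation (5) therefore gives

$$\limsup_{N\to\infty}|u^t-u_\ell|=O(\theta^{t/2}).$$

Now let $t\to\infty$. For the runs belonging to $\ell$ and $\tilde\ell$, the overlap $Q_{t,t}$ tends to the fixed point of Eq. (12), which proves (a). The limit law of $y^t$ proves (b), and the limit of $m'\cdot(u^t-m)$ proves (c).

**Unbounded entries.** Let $\bar\xi$ be $\xi\mathbf 1_{|\xi|\le L}$, centered and rescaled to variance 1, and mark the corresponding quantities by bars. The variable $\xi-\bar\xi$ is centered and has a finite fourth moment. By the Bai–Yin theorem, $\Delta=\|\Xi-\bar\Xi\|/\sqrt p$ converges in probability to a number at most $2(E(\xi-\bar\xi)^2)^{1/2}$. This number tends to 0 as $L\to\infty$.

On the event of Sect. 3 for both matrices,

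$$|\nabla H_\ell(\bar u_\ell)-\nabla\bar H_\ell(\bar u_\ell)|\le4\Lambda\sqrt B\,\Delta.$$

By Eq. (5), both $|u_\ell-\bar u_\ell|$ and $|\Xi u_\ell-\bar\Xi\bar u_\ell|/\sqrt p$ are $O(\Delta)$. The limits in (a)–(c) do not depend on $L$, so letting $L\to\infty$ completes the proof. ∎
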